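# Lower Bounds for Thin Plate Smoothing Splines: A Worst-Case Loss Exponential in the Dimension

Claude

*Autonomous unpublished manuscript*

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain and let $m>d/2$ be an integer. A function with Sobolev semi-norm $|f|_{m,\Omega}\le1$ is observed, with i.i.d. errors, at $n$ points that follow a continuous positive density, for instance grid points or a random sample. We determine how far the constants in Utreras' error bound for the thin plate smoothing spline can be lowered, in the $L^2$ norm given by that density. For $\lambda$ of the optimal order, the largest squared bias is asymptotically at least $\gamma_m\lambda$, with equality if the boundary is of class $C^m$. Here $\gamma_m$ depends only on $m$, and $\gamma_m\sim2^{m-1}/(em)$. If the penalty is integrated over $\Omega$ alone, the constant is $1/4$. To reach the same maximum risk, the thin plate spline therefore needs asymptotically at least $2^{d/2}/d$ times as many observations. On smooth domains the exact factor tends to $2^{d/2}$ as $m\to\infty$. For the error at the data points, an exponential loss persists for every monotone spectral filter, even one chosen with knowledge of $f$ and of the data.

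## 1. Introduction

Let $d\ge2$, let $m>d/2$ be an integer, and let $\Omega\subset\mathbb R^d$ be a bounded connected open set with Lipschitz boundary. For an open set $O$ put

$$|u|_{k,O}^2=\sum_{i_1,\dots,i_k=1}^d\int_O\Big|\frac{\partial^ku}{\partial x_{i_1}\cdots\partial x_{i_k}}\Big|^2dx,$$

and let $(\cdot,\cdot)_{k,O}$ be the associated form. We omit $O$ when $O=\mathbb R^d$. Let $\mathcal B=D^{-m}L^2(\mathbb R^d)$ be the space of distributions with $|u|_m<\infty$, and let $\mathcal F=\{f\in H^m(\Omega):|f|_{m,\Omega}\le1\}$.

The data are $z_i=f(t_i)+\varepsilon_i$, $i=1,\dots,n$. The $t_i$ are distinct points of $\Omega$, which may depend on $n$, and the $\varepsilon_i$ are i.i.d. with mean zero and variance $v^2>0$. The thin plate smoothing spline $\sigma_\lambda=S_\lambda z$ solves

$$\underset{u\in\mathcal B}{\text{Minimize}}\quad\lambda|u|_m^2+\frac1n\sum_{i=1}^n(u(t_i)-z_i)^2.\tag{1.1}$$

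We write $S_\lambda f$ when the data are exact. Replacing $\mathcal B$ and $|u|_m$ by $H^m(\Omega)$ and $|u|_{m,\Omega}$ gives the finite domain spline $\tilde\sigma_\lambda=\tilde S_\lambda z$ (cf. Cox [7]).

For quasi-uniform points, small $\lambda$ and $n\lambda^{d/2m}\ge1$, Utreras [19] proved

$$E\big[|f-\sigma_\lambda|_{0,\Omega}^2\big]\le P_0\lambda|f|_{m,\Omega}^2+\frac{Q_0v^2}{n\lambda^{d/2m}},\tag{1.2}$$

together with bounds for derivatives. The resulting rate $n^{-2m/(2m+d)}$ is optimal (Stone [18]) and is shared by $\tilde\sigma_\lambda$. Later work treats other semi-norms [1], robust versions [12] and low rank versions [2], again with unspecified constants. For $d=1$ the two splines agree on $\Omega$, sharp constants are known (Speckman [16]), and the cubic smoothing spline is nearly minimax among linear estimates (Carter, Eagleson and Silverman [6]). We know of no corresponding result for (1.1) when $d\ge2$.

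Our purpose is to find the best constants in (1.2) and to show that the one-dimensional picture fails by a factor exponential in $d$.

Let $\omega$ be a probability density on $\Omega$ that is continuous and positive on $\overline\Omega$. We assume that there are numbers $r_n=o(n^{-1/(2m+d)})$ such that

$$\max_Q\Big|\frac1n\#\{i:t_i\in Q\}-\int_{Q\cap\Omega}\omega\Big|=o(r_n^d),\tag{1.3}$$

where $Q$ runs over the cubes $r_n(k+[0,1)^d)$, $k\in\mathbb Z^d$. Take $r_n=n^{-c}$ with $1/(2m+d)<c<1/d$. Then (1.3) holds with constant $\omega$ for the quasi-uniform sets $h\mathbb Z^d\cap\Omega$. By Bernstein's inequality it also holds almost surely for a random sample from $\omega$. Expectations always refer to the errors alone. We write

$$\|u\|^2=\int_\Omega u^2\omega,\qquad\|u\|_n^2=\frac1n\sum_{i=1}^nu(t_i)^2,$$

with inner products $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_n$. Finally, with $V_d$ the volume of the unit ball, put

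$$a=\frac d{2m},\qquad\lambda_*=n^{-1/(1+a)},\qquad c_a=(1+a)a^{-a/(1+a)},$$

$$W=\frac{V_d}{(2\pi)^d}\int_\Omega\omega^a,\qquad I=\Gamma(1+a)\Gamma(2-a).$$

Note that $I\le1$, that $1<c_a<2$, and that $c_a\to1$ as $a\to0$.

**Theorem 1.1.** *There are numbers $\gamma_m$, depending only on $m$, with*

$$\frac{2^{m-1}}{em}\le\gamma_m\le2^{m-2},\qquad\gamma_m=\frac{2^{m-1}}{em}\big(1+O(1/m)\big),\tag{1.4}$$

*which have the following property. Assume (1.3), and let $\lambda=\lambda_n\to0$ with $\lambda_*=O(\lambda)$. Then*

$$\liminf_{n\to\infty}\ \lambda^{-1}\sup_{f\in\mathcal F}\|f-S_\lambda f\|^2\ge\gamma_m.\tag{1.5}$$

*If $\partial\Omega$ is of class $C^m$, the limit exists and equals $\gamma_m$.*

In particular, any $P_0$ for which (1.2) holds on grids is at least $\mathrm{Vol}(\Omega)\,2^{m-1}/(em)$. Next let

$$R_n=\inf_{\lambda>0}\sup_{f\in\mathcal F}E\|f-\sigma_\lambda\|^2,\qquad\tilde R_n=\inf_{\lambda>0}\sup_{f\in\mathcal F}E\|f-\tilde\sigma_\lambda\|^2.$$

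**Theorem 1.2.** *Assume (1.3). Then $\tilde R_n\sim c_a(4^{-a}v^2WI)^{1/(1+a)}\lambda_*$, and*

$$\liminf_{n\to\infty}R_n/\tilde R_n\ge(4\gamma_m)^{d/(2m+d)}.\tag{1.6}$$

*If $\partial\Omega$ is of class $C^m$, the limit exists and equality holds. Both this theorem and Theorem 1.1 remain true with $\|\cdot\|_n$ in place of $\|\cdot\|$.*

One might hope to avoid the loss by choosing $\lambda$ from the data, or by damping the spectrum differently. Let $\phi_1,\dots,\phi_n$ be the Demmler–Reinsch basis of the thin plate splines, ordered by increasing energy (see Section 2). Put

$$\sigma^w=\sum_{i=1}^nw_i\langle z,\phi_i\rangle_n\phi_i,\qquad1\ge w_1\ge\dots\ge w_n\ge0.$$

This family contains every $\sigma_\lambda$, the iterated splines, and the truncated smoothers of [2].

**Theorem 1.3.** *Assume (1.3). Then*

$$\liminf_{n\to\infty}\ \frac1{\tilde R_n}\,\sup_{f\in\mathcal F}E\Big[\inf_w\|f-\sigma^w\|_n^2\Big]\ge c_a^{-2}(4\gamma_m)^{d/(2m+d)}.\tag{1.7}$$

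The loss comes from functions that resemble $e^{-\tau x_d}\cos\tau x_1$ near a boundary point. The cheapest extension of such a function has $2^m$ times its energy in $\Omega$, and (1.1) penalizes the whole extension.

Extension norms are known to grow rapidly with the order. See Burenkov and Gorbunov [5], and Kalyabin [13], who found exponential growth for an inhomogeneous norm on the half-line. In the proof of (1.2), however, the extension norm enters only as an upper bound. We must determine how much of it reaches the $L^2$ error. The effect also differs from the saturation for fixed, very smooth $f$ found by Rice and Rosenblatt [15] and Johnson [11]. It occurs within $H^m(\Omega)$, on functions that depend on $n$, and it is absent for $d=1$.

Section 2 fixes the spectral notation and compares the two norms. Section 3 treats the half-space and proves (1.4). In Section 4 we pass from the half-space to $\Omega$. Section 5 computes the variance, and Section 6 completes the proofs and restates the results in terms of sample size.

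## 2. Basic Properties

We assume (1.3) from now on. By Poincaré's inequality, a bound on $|u|_m+|u|_{0,O}$ for one fixed ball $O$ gives a bound in $H^m_{\rm loc}(\mathbb R^d)$. We use this fact and Rellich's theorem freely.

**Lemma 2.1.** *There are $\eta_n\to0$ and $C$ such that every $u\in H^m(\Omega)$ satisfies, with $M^2=\|u\|^2+\lambda_*|u|_{m,\Omega}^2$,*

$$\big|\|u\|_n^2-\|u\|^2\big|\le\eta_nM^2,\qquad\sup_\Omega u^2\le C\lambda_*^{-a}M^2.\tag{2.1}$$

*Proof.* Let $b=\lambda_*^{1/2m}$, so that $r=r_n=o(b)$. Stein's extension operator [17, Chap. VI] is bounded on both $L^2$ and $H^m$. By interpolation, the extension $U$ of $u$ satisfies $b^j|U|_j\le CM$ for $0\le j\le m$. The second estimate is now Sobolev's inequality at scale $b$.

Let $\bar U$ be equal on each cube $Q$ to the mean of $U$ over $Q$. The inequalities of Sobolev and Poincaré give

$$\sum_Qr^d\sup_Q|U-\bar U|^2\le C\sum_{j=1}^mr^{2j}|U|_j^2\le C(r/b)^2M^2.$$

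Both measures in (1.3) give each cube mass $O(r^d)$. Hence $\|U-\bar U\|$ and $\|U-\bar U\|_n$ are $o(1)M$. Also $\big|\|\bar U\|_n^2-\|\bar U\|^2\big|\le o(1)|U|_0^2$ by (1.3). ∎

In particular, for large $n$ no nonzero polynomial of degree less than $m$ vanishes at all the $t_i$, so the splines are well defined. The thin plate splines form a space of dimension $n$. Diagonalizing $|\cdot|_m^2$ on it gives a basis $\phi_1,\dots,\phi_n$, orthonormal for $\langle\cdot,\cdot\rangle_n$, and numbers $0\le\mu_1\le\dots\le\mu_n$ such that

$$(\phi_i,u)_m=\mu_i\langle\phi_i,u\rangle_n\quad(u\in\mathcal B),\qquad S_\lambda z=\sum_i\frac{\langle z,\phi_i\rangle_n}{1+\lambda\mu_i}\phi_i\tag{2.2}$$

(cf. [8, 19]). By the minimum property of interpolating splines,

$$\sum_i\mu_i\langle u,\phi_i\rangle_n^2\le|u|_m^2,\qquad u\in\mathcal B,\tag{2.3}$$

with equality if $u$ is a spline. The same statements hold for $\tilde S_\lambda$, with $|\cdot|_{m,\Omega}$ and eigenvalues $\tilde\mu_i$.

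By Duchon [10], each $f\in H^m(\Omega)$ has an extension $f^\Omega\in\mathcal B$ of least semi-norm, and $|f^\Omega|_m^2\le K|f|_{m,\Omega}^2$ with $K=K(m,\Omega)$. This extension is $(\cdot,\cdot)_m$-orthogonal to all functions vanishing on $\Omega$.

Let $f\in\mathcal F$ and $e=f^\Omega-S_\lambda f$. The Euler equation of (1.1) is

$$(S_\lambda f,\varphi)_m=\lambda^{-1}\langle e,\varphi\rangle_n,\qquad\varphi\in\mathcal B.\tag{2.4}$$

Taking $\varphi=e$ gives $|e|_m^2+\lambda^{-1}\|e\|_n^2=(f^\Omega,e)_m$. With Lemma 2.1 we obtain, uniformly in $f\in\mathcal F$ and $\lambda>0$,

$$|e|_m^2+\lambda^{-1}\|e\|_n^2\le K,\qquad\|e\|^2=(1+o(1))\|e\|_n^2+o(\lambda_*).\tag{2.5}$$

## 3. The Problem on a Half-Space

Let $\Pi=\{x_d>0\}$. Let $X$ be the Hilbert space of those $e\in\mathcal B$ for which the squared norm $|e|_m^2+|e|_{0,\Pi}^2$ is finite.

The space $C_c^\infty(\mathbb R^d)$ is dense in $X$. Indeed, on the connected annulus $A=\{\rho<|x|<2\rho\}$, Poincaré's inequality gives for $j\le m$

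$$\rho^{2(j-m)}|e|_{j,A}^2\le C\big(|e|_{m,A}^2+\rho^{-2m}|e|_{0,A\cap\Pi}^2\big)\to0\qquad(\rho\to\infty).$$

We may therefore cut $e$ off at scale $\rho$ and then mollify.

For $F\in H^m(\mathbb R^d)$ let $ZF$ be the minimizer of $|F-e|_m^2+|e|_{0,\Pi}^2$ over $e\in X$. Equivalently,

$$(ZF,\varphi)_m+(ZF,\varphi)_{0,\Pi}=(F,\varphi)_m,\qquad\varphi\in X.\tag{3.1}$$

The operator $Z:H^m(\mathbb R^d)\to X$ is bounded. We define $\gamma_m$ as the best constant in

$$|ZF|_{0,\Pi}^2\le\gamma_m|F|_{m,\Pi}^2.\tag{3.2}$$

Allowing complex values does not change it.

Take the Fourier transform in $x_1,\dots,x_{d-1}$. Let $\tau>0$ be the modulus of the frequency and let $D=d/dx_d$. On a fibre $f\in H^m(\mathbb R)$, the forms $|F|_m^2$ and $|F|_{m,\Pi}^2$ become

$$\int_{\mathbb R}|(\tau-D)^mf|^2\qquad\text{and}\qquad\mathcal E(f)=\sum_{j=0}^m\binom mj\tau^{2(m-j)}\|D^jf\|_+^2,$$

where $\|\cdot\|_+$ is the norm of $L^2(0,\infty)$. Let $e\in H^m(\mathbb R)$ minimize

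$$\int_{\mathbb R}|(\tau-D)^m(f-e)|^2+\|e\|_+^2,\tag{3.3}$$

and let $\gamma(\tau)$ be the best constant in $\|e\|_+^2\le\gamma(\tau)\mathcal E(f)$. Then

$$\gamma_m=\sup_{\tau>0}\gamma(\tau),\tag{3.4}$$

so $\gamma_m$ does not depend on $d\ge2$.

To verify (3.4), suppose that the frequencies of $F$ have $\tau$ in a compact subset of $(0,\infty)$. The fibre minimizers then define an element of $H^m(\mathbb R^d)$ that satisfies (3.1) for $\varphi\in C_c^\infty$, so this element is $ZF$. Such $F$ are dense, which gives one inequality. The other follows by concentrating the frequencies near one value of $\tau$, since $e$ depends continuously on $\tau$.

**Lemma 3.1.** *Put*

$$L=L(\tau)=\frac2\pi\int_0^{\pi/2}\log\Big(1+\frac{\tau^{2m}}{\sin^{2m}\theta}\Big)d\theta,\qquad\beta(\tau)=\frac{\tau L'(\tau)}{2m}\exp(-L).$$

*Then $\gamma(\tau)\le2^{m-2}$ and*

$$\beta(\tau)\le2^{-m}\gamma(\tau)\le\beta(\tau)+\frac{(1+L)^2\beta(\tau)}{m+1}+\frac1{2m^2}.\tag{3.5}$$

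*Proof.* (a) *The energy.* The operator $(\tau-D)^m$ maps $H^m(0,\infty)$ bijectively onto $L^2(0,\infty)$. Let $G$ be its inverse, and write $f=Gg$ on $(0,\infty)$.

The Laplace transform identifies $L^2(0,\infty)$ with the Hardy space of $\operatorname{Re}s>0$. For $h$ bounded and analytic there, let $T_h$ denote multiplication by $h$. Since

$$(\tau-D)^{-1}g(x)=\int_x^\infty\exp(-\tau(y-x))\,g(y)\,dy,$$

we have $(\tau-D)^{-1}=T_{1/(\tau+s)}^*$. Hence $(\tau+D)(\tau-D)^{-1}=T_\zeta^*$, where $\zeta=(\tau-s)/(\tau+s)$.

The Laguerre functions $\ell_k$, $k\ge0$, with transforms $\sqrt{2\tau}\,\zeta^k/(\tau+s)$, form an orthonormal basis. In this basis $T_\zeta^*$ is the backward shift. Write $g=\sum g_k\ell_k$, and apply $m$ times the identity

$$|\tau u|^2+|Du|^2=\tfrac12|(\tau+D)u|^2+\tfrac12|(\tau-D)u|^2.$$

The result is

$$\mathcal E(f)=2^{-m}\sum_{j=0}^m\binom mj\|(T_\zeta^*)^jg\|_+^2=\sum_{k\ge0}p_k|g_k|^2,\qquad p_k=2^{-m}\sum_{j\le k}\binom mj.\tag{3.6}$$

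(b) *The error.* In (3.3), $w=(\tau-D)^m(f-e)$ is an arbitrary element of $L^2(\mathbb R)$. Its values on $(-\infty,0)$ do not affect $e$ on $(0,\infty)$. We thus minimize $\|w\|_+^2+\|G(g-w)\|_+^2$, and find on $(0,\infty)$

$$e=Yg,\qquad Y=(1+GG^*)^{-1}G.$$

The norm of $Y$ is at most $\sup_{y\ge0}y/(1+y^2)=1/2$. With (3.6) this gives $\gamma(\tau)\le1/(4p_0)=2^{m-2}$.

We compute $Y$ by the classical Wiener–Hopf factorization (cf. [4]). Let $q$ be the real monic polynomial with zeros in $\operatorname{Re}s<0$ and

$$q(s)q(-s)=1+(\tau^2-s^2)^m.$$

Put $h=q/(\tau+s)^m$. Both $h$ and $1/h$ are bounded and analytic in $\operatorname{Re}s>0$, and $|h|^2=1+|\tau+s|^{-2m}$ on the imaginary axis. Therefore $1+GG^*=T_h^*T_h$, and

$$Y=T_{1/h}T_{1/q}^*.$$

Expanding $1/q$ in powers of $\zeta$ gives

$$T_{1/q}^*\ell_0=\frac{\ell_0}{q(\tau)},\qquad T_{1/q}^*\ell_1=\frac1{q(\tau)}\Big(\ell_1+\frac{2\tau q'(\tau)}{q(\tau)}\ell_0\Big).$$

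For $s>0$, Poisson's formula reads

$$\log q(s)^2=\frac1\pi\int_{\mathbb R}\frac s{s^2+y^2}\log\big(1+(\tau^2+y^2)^m\big)\,dy.$$

The substitution $y=\tau\cot\theta$ shows that $\log q(\tau)^2=L$. The kernel $P=s/(s^2+y^2)$ satisfies $|s\,\partial_sP|\le P$, so $|2\tau q'(\tau)/q(\tau)|\le L$. The same substitution gives, for every $k$,

$$\|T_{1/h}\ell_k\|_+^2=\frac2\pi\int_0^{\pi/2}\kappa\,d\theta=\frac{\tau L'}{2m},\qquad\kappa=\frac{\tau^{2m}}{\tau^{2m}+\sin^{2m}\theta}.$$

Consequently

$$\|Y\ell_0\|_+^2=\beta(\tau),\qquad\|Y\ell_1\|_+^2\le(1+L)^2\beta(\tau).$$

(c) *Conclusion.* Taking $g=\ell_0$ proves the lower bound in (3.5). For the upper bound, split $g$ into $g_0\ell_0$, $g_1\ell_1$ and the remainder. By (3.6) and the Cauchy–Schwarz inequality,

$$\gamma(\tau)\le\frac{\|Y\ell_0\|_+^2}{p_0}+\frac{\|Y\ell_1\|_+^2}{p_1}+\frac1{4p_2}.$$

Here $2^mp_0=1$, $2^mp_1=m+1$ and $2^mp_2\ge m^2/2$. ∎

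**Theorem 3.2.** *The numbers $\gamma_m$, $m\ge2$, satisfy (1.4).*

*Proof.* The function $L$ increases continuously from $0$ to $\infty$. For $\tau\le1$,

$$L\ge\frac2\pi\int_0^\tau2m\log\frac\tau\theta\,d\theta=\frac{4m\tau}\pi.\tag{3.7}$$

An integration by parts in the definition of $L$ gives

$$\tau L'-L=\frac{4m}\pi\int_0^{\pi/2}(1-\theta\cot\theta)\,\kappa\,d\theta-\log(1+\tau^{2m}).\tag{3.8}$$

Choose $\tau$ with $L=1$. By (3.7), $\tau\le\pi/8$, so $\tau^{2m}<0.03$ and $\kappa\ge\tau^{2m}/1.03$. Since $\int_0^{\pi/2}\theta\cot\theta\,d\theta=\frac\pi2\log2$, the right side of (3.8) is at least

$$\Big(\frac{2m(1-\log2)}{1.03}-1\Big)\tau^{2m}>0.$$

Thus $\beta(\tau)\ge1/(2em)$, and (3.4) and (3.5) give $\gamma_m\ge2^{m-1}/(em)$.

In the other direction, $1-\theta\cot\theta\le C\theta^2$ and $\kappa\le\min\{1,(\pi\tau/2\theta)^4\}$. So (3.8) gives $\tau L'\le L+Cm\tau^3$, with an absolute constant $C$. For $\tau\le1$ we deduce from (3.7) that

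$$\tau L'\le L+CL^3/m^2.$$

This also holds for $\tau>1$, where $\tau L'\le2m$ and $L\ge4m/\pi$. Hence, for all $\tau$,

$$\beta(\tau)\le\frac1{2em}+\frac C{m^3},\qquad(1+L)^2\beta(\tau)\le\frac Cm.$$

Lemma 3.1 now gives the remaining assertions. ∎

## 4. Sharp Bounds for Exact Data

Call a sequence $\lambda=\lambda_n$ *admissible* if $\lambda\to0$ and $\lambda_*=O(\lambda)$. We first transplant half-space functions to a boundary point of $\Omega$.

**Lemma 4.1.** *Let $F\in C_c^\infty(\mathbb R^d)$. There is a finite measure $\nu$ on $[0,\infty)$ with*

$$\int\frac s{(1+s)^2}\,d\nu(s)=|ZF|_{0,\Pi}^2\tag{4.1}$$

*and the following property. For every admissible sequence there are $f_n\in H^m(\Omega)$ such that $|f_n|_{m,\Omega}\to|F|_{m,\Pi}$ and the measures*

$$\nu_n=\sum_i\mu_i\langle f_n,\phi_i\rangle_n^2\,\delta_{\lambda\mu_i}$$

*converge to $\nu$ when tested against continuous functions vanishing at infinity.*

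*Proof.* By Rademacher's theorem, $\partial\Omega$ has a tangent plane at some point. Choose coordinates in which this point is $0$ and the inner half-space is $\Pi$. As $b\to0$, the indicator of $b^{-1}\Omega$ tends almost everywhere to that of $\Pi$, and each compact subset of $\Pi$ eventually lies in $b^{-1}\Omega$.

Take $b=(\lambda/\omega(0))^{1/2m}$ and write $u_b(x)=b^{m-d/2}u(x/b)$. Then

$$|u_b|_m=|u|_m,\qquad\lambda^{-1}\|u_b\|^2=\int_{b^{-1}\Omega}u(x)^2\,\frac{\omega(bx)}{\omega(0)}\,dx.\tag{4.2}$$

Set $f_n=F_b$, so that $|f_n|_{m,\Omega}\to|F|_{m,\Pi}$. For $y>0$, (2.2) and (2.3) give

$$\int\frac{d\nu_n(s)}{1+ys}=\min_{e\in\mathcal B}\Big\{|F-e|_m^2+\frac{\|e_b\|_n^2}{y\lambda}\Big\}.\tag{4.3}$$

We claim that this tends to

$$J(y)=\min_{e\in X}\big\{|F-e|_m^2+y^{-1}|e|_{0,\Pi}^2\big\}.$$

Insert a fixed $e\in C_c^\infty$ in (4.3), and use Lemma 2.1 and (4.2). By density, the upper limit is at most $J(y)$.

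Conversely, the minimum in (4.3) is at most $|F|_m^2$. The minimizers therefore have $|e|_m$ and $\lambda^{-1}\|e_b\|_n^2$ bounded. By Lemma 2.1, replacing $\|e_b\|_n$ by $\|e_b\|$ changes their value by $o(1)$. By (4.2) they are bounded in $H^m_{\rm loc}$. Passing to weak limits and using lower semicontinuity on compact sets shows that the lower limit is at least $J(y)$. This proves the claim.

The masses of the $\nu_n$ are at most $|F|_m^2$, and a finite measure is determined by its Stieltjes transform. Hence the $\nu_n$ converge to the measure $\nu$ with $\int(1+ys)^{-1}d\nu(s)=J(y)$. This measure does not depend on the sequence $\lambda$.

Finally, $J(y)\le|F-ZF|_m^2+y^{-1}|ZF|_{0,\Pi}^2$, with equality at $y=1$. Both sides are differentiable, so their derivatives agree at $y=1$. This is (4.1). ∎

**Theorem 4.2.** (i) *Inequality (1.5) holds for every admissible sequence.*

(ii) *Let $0<\gamma<\gamma_m$, $y>0$ and $\mu=y/\lambda_*$. For all large $n$ there is $f\in\mathcal F$ with*

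$$\sum_{\mu_i>\mu}\langle f,\phi_i\rangle_n^2\ge\gamma/\mu.\tag{4.4}$$

*Proof.* Given $0<\gamma<\gamma_m$, choose $F\in C_c^\infty$ with $|F|_{m,\Pi}<1$ and $|ZF|_{0,\Pi}^2>\gamma$. The functions $f_n$ of Lemma 4.1 lie in $\mathcal F$ for large $n$, and

$$\lambda^{-1}\|f_n-S_\lambda f_n\|_n^2=\int\frac s{(1+s)^2}\,d\nu_n\to|ZF|_{0,\Pi}^2.$$

Together with (2.5) this proves (i).

For (ii), let $\Psi(t)=t\int_{(t,\infty)}s^{-1}d\nu(s)$. By Fubini's theorem,

$$\int_0^\infty\frac{2\Psi(t)}{(1+t)^3}\,dt=\int\frac s{(1+s)^2}\,d\nu>\gamma.$$

The weight $2(1+t)^{-3}$ has integral one, so $\Psi(t)>\gamma$ for some $t>0$. Apply Lemma 4.1 with the admissible sequence $\lambda=t/\mu$. Then

$$\mu\sum_{\mu_i>\mu}\langle f_n,\phi_i\rangle_n^2=t\int_{(t,\infty)}s^{-1}d\nu_n(s).$$

The lower limit of the right side is at least $\Psi(t)$, because $s^{-1}1_{(t,\infty)}(s)$ is an increasing limit of continuous functions with compact support. ∎

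We next show that a smooth boundary produces nothing worse than a half-space.

**Theorem 4.3.** *If $\partial\Omega$ is of class $C^m$ and $\lambda$ is admissible, then*

$$\limsup_{n\to\infty}\lambda^{-1}\sup_{f\in\mathcal F}\|f-S_\lambda f\|^2\le\gamma_m.$$

*Proof.* Take any $f_n\in\mathcal F$, and put $F_n=f_n^\Omega$, $u_n=S_\lambda f_n$ and $e_n=F_n-u_n$. It suffices to obtain the bound for $\lambda^{-1}\|e_n\|^2$ along a subsequence of any given subsequence.

Call a sequence $\varphi_n\in\mathcal B$ *controlled* if $|\varphi_n|_m^2+\lambda^{-1}\|\varphi_n\|^2$ is bounded. Such a sequence is bounded in $H^m_{\rm loc}$, and its weak limits vanish on $\Omega$. By (2.5), $e_n$ is controlled. Equation (2.4) and the polarized form of (2.1) give

$$(u_n,\varphi_n)_m-\lambda^{-1}\langle e_n,\varphi_n\rangle\to0\quad\text{for every controlled sequence }\varphi_n.\tag{4.5}$$

(a) *Removing the weak limit.* The spline reproduces polynomials of degree less than $m$, so we may assume that $f_n$ is bounded in $H^m(\Omega)$. Along a subsequence, $F_n\rightharpoonup F$ in $H^m_{\rm loc}$, and the derivatives of order $m$ converge weakly in $L^2(\mathbb R^d)$.

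The functions $F_n$, $u_n$, $e_n$ and their weak limits are $(\cdot,\cdot)_m$-orthogonal to all functions vanishing on $\Omega$. A weak limit of $e_n$ vanishes on $\Omega$, so it is orthogonal to itself. It is then a polynomial, and hence zero. Also $(F,\varphi_n)_m\to0$ for every controlled sequence.

Replace $F_n$ and $u_n$ by $F_n-F$ and $u_n-F$. This preserves $e_n$ and (4.5). Now $F_n$, $u_n$, $e_n$ tend to zero weakly in $H^m_{\rm loc}$, the semi-norms $|u_n|_m$ are bounded, and

$$\limsup|F_n|_{m,\Omega}\le1.$$

We record one consequence. Suppose that $w_n\rightharpoonup0$ in $H^m_{\rm loc}$, that $\varphi_n$ is bounded there, and that $c$ is bounded with compact support. Then by Rellich's theorem

$$\int c\,\partial^\alpha w_n\,\partial^{\alpha'}\varphi_n\to0\qquad(|\alpha|,|\alpha'|\le m,\quad|\alpha|+|\alpha'|<2m).\tag{4.6}$$

(b) *Localization.* Let $\chi\in C_c^\infty$. If $\varphi_n$ is controlled, so is $\chi\varphi_n$. Leibniz' rule and (4.6) give $(\chi u_n,\varphi_n)_m-(u_n,\chi\varphi_n)_m\to0$. So (4.5) also holds for the pair $\chi u_n$, $\chi e_n$.

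Fix a small $\delta>0$. Cover $\overline\Omega$ by finitely many balls $B_j$ with the following two properties.

* There is a constant $\omega_j$ with $|\omega/\omega_j-1|\le\delta$ on $B_j\cap\Omega$.
* After a rigid motion, $B_j\cap\Omega=B_j\cap\Phi_j^{-1}(\Pi)$, where $\Phi_j(x',x_d)=(x',x_d-\psi_j(x'))$, $\psi_j\in C_c^m(\mathbb R^{d-1})$ and $|\nabla\psi_j|\le\delta$.

For a ball inside $\Omega$ we take $\psi_j=0$ and move the ball into $\Pi$. Choose $\chi_j\in C_c^\infty(B_j)$ with $\sum\chi_j^2\le1$ everywhere and with equality on $\overline\Omega$.

(c) *Comparison with the half-space.* Fix $j$. Let $\hat F_n$, $\hat u_n$, $\hat e_n$ be the compositions of $\chi_jF_n$, $\chi_ju_n$, $\chi_je_n$ with $\Phi_j^{-1}$. Give $X$ the inner product

$$[e,\varphi]=(e,\varphi)_m+\omega_j\lambda^{-1}(e,\varphi)_{0,\Pi},$$

and define $e_n^0\in X$ by $[e_n^0,\varphi]=(\hat F_n,\varphi)_m$ for all $\varphi\in X$. By (3.2) and a dilation,

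$$\omega_j\lambda^{-1}|e_n^0|_{0,\Pi}^2\le\gamma_m|\hat F_n|_{m,\Pi}^2.\tag{4.7}$$

Let $\hat\varphi_n\in X$ satisfy $[\hat\varphi_n,\hat\varphi_n]\le1$. Multiply $\hat\varphi_n\circ\Phi_j$ by a fixed function in $C_c^\infty(B_j)$ that equals $1$ near the support of $\chi_j$. This gives a controlled sequence, which we insert in the localized form of (4.5).

Now change variables. The map $\Phi_j$ preserves volume, and its derivative is within $\delta$ of the identity. The lower order terms from the chain rule tend to zero by (4.6). We obtain

$$\begin{aligned}[e_n^0-\hat e_n,\hat\varphi_n]&=(\hat u_n,\hat\varphi_n)_m-\omega_j\lambda^{-1}(\hat e_n,\hat\varphi_n)_{0,\Pi}\\&\le C\delta\big(|\chi_ju_n|_m+\lambda^{-1/2}\|\chi_je_n\|\big)+o(1),\end{aligned}$$

where $C$ depends only on $m$ and $d$. Since $\hat\varphi_n$ was arbitrary, the right side bounds the norm of $e_n^0-\hat e_n$. Similarly,

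$$|\hat F_n|_{m,\Pi}\le(1+C\delta)|\chi_jF_n|_{m,\Omega}+o(1).$$

Combining these estimates with (4.7) gives

$$(1-C\delta)\lambda^{-1/2}\|\chi_je_n\|\le(1+C\delta)\gamma_m^{1/2}|\chi_jF_n|_{m,\Omega}+C\delta|\chi_ju_n|_m+o(1).\tag{4.8}$$

(d) *Summation.* We have $\sum_j\|\chi_je_n\|^2=\|e_n\|^2$. By (4.6),

$$\sum_j|\chi_jF_n|_{m,\Omega}^2\le1+o(1),\qquad\sum_j|\chi_ju_n|_m^2\le|u_n|_m^2+o(1).$$

Take the Euclidean norm over $j$ in (4.8). Let $n\to\infty$ and then $\delta\to0$. ∎

## 5. Eigenvalues and the Error Due to Noise

The two splines have the same variance to first order. To show this we use Weyl's law in the following form (cf. [3, 14]). On a bounded Lipschitz domain, the number of eigenvalues at most $\mu$ of the quotient $|u|_{m,\Omega}^2/\|u\|^2$ is $(1+o(1))W\mu^a$ as $\mu\to\infty$. This holds both on $H^m(\Omega)$ and on $H_0^m(\Omega)$.

**Lemma 5.1.** *For each fixed $y>0$,*

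$$\#\{i:\mu_i\le y/\lambda_*\}\sim Wy^a\lambda_*^{-a},\tag{5.1}$$

$$E\|S_{y\lambda_*}\varepsilon\|^2\sim E\|S_{y\lambda_*}\varepsilon\|_n^2\sim v^2WI\,y^{-a}\lambda_*.\tag{5.2}$$

*The same holds for $\tilde\mu_i$ and $\tilde S_\lambda$.*

*Proof.* We treat $S_\lambda$; the argument for $\tilde S_\lambda$ is the same. Let $\mu_i^\infty$ be the eigenvalues of $|u|_m^2/\|u\|^2$ on $\mathcal B$. Restriction to $\Omega$ and extension by zero show that they lie between the eigenvalues on $H^m(\Omega)$ and those on $H_0^m(\Omega)$. So they obey Weyl's law.

By Lemma 2.1, the quotients

$$\frac{\|u\|_n^2}{\|u\|_n^2+\lambda_*|u|_m^2}\qquad\text{and}\qquad\frac{\|u\|^2}{\|u\|^2+\lambda_*|u|_m^2}$$

differ by at most $\eta_n$. As in [19, Section 5], we apply the min–max principle. It shows that $(1+\lambda_*\mu_i)^{-1}$ and $(1+\lambda_*\mu_i^\infty)^{-1}$ differ by at most $\eta_n$, where $\mu_i=\infty$ for $i>n$. This gives (5.1).

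For $t\in\Omega$ and large $n$, Lemma 2.1 also gives

$$\sum_i\frac{\phi_i(t)^2}{1+\lambda_*\mu_i}\le\sup_{u\ne0}\frac{u(t)^2}{\|u\|_n^2+\lambda_*|u|_m^2}\le C\lambda_*^{-a}.$$

Averaging over the data points, we get

$$\sum_i(1+\lambda_*\mu_i)^{-1}\le C\lambda_*^{-a}.\tag{5.3}$$

The variables $\xi_i=\langle\varepsilon,\phi_i\rangle_n$ are uncorrelated, with variance $v^2/n$. Hence

$$E\|S_\lambda\varepsilon\|_n^2=\frac{v^2}n\sum_i\frac1{(1+\lambda\mu_i)^2},\qquad E\|S_\lambda\varepsilon\|^2=\frac{v^2}n\sum_i\frac{\|\phi_i\|^2}{(1+\lambda\mu_i)^2}.\tag{5.4}$$

Let $\lambda=y\lambda_*$. For large $n$ we have $\big|\|\phi_i\|^2-1\big|\le2\eta_n(1+\lambda_*\mu_i)$, so by (5.3) the two sums differ by $o(\lambda_*^{-a})$. For $A>0$, the terms with $\lambda_*\mu_i>A$ contribute at most $C_y\lambda_*^{-a}/A$ to the first sum, again by (5.3). Apply (5.1) to the remaining terms and let $A\to\infty$. We obtain

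$$\lambda_*^a\sum_i(1+\lambda\mu_i)^{-2}\to W\int_0^\infty\frac{as^{a-1}\,ds}{(1+ys)^2}=WIy^{-a}.$$

Since $\lambda_*^{-a}/n=\lambda_*$, this proves (5.2). ∎

## 6. Sharp Bounds for Noisy Data

*Proof of Theorem 1.1.* Combine Theorems 3.2, 4.2(i) and 4.3. By (2.5), either norm may be used. ∎

The next two proofs use the elementary formula

$$\min_{y>0}(Ay+By^{-a})=c_a(A^aB)^{1/(1+a)},\qquad A,B>0.\tag{6.1}$$

*Proof of Theorem 1.2.* The risk is the sum of the squared bias and the variance. Let $\lambda=y\lambda_*$ with $y$ fixed. Theorem 1.1 and Lemma 5.1 give, in either norm,

$$\liminf\lambda_*^{-1}\sup_{f\in\mathcal F}E\|f-\sigma_\lambda\|^2\ge\gamma_my+v^2WIy^{-a}.\tag{6.2}$$

For a $C^m$ boundary the limit exists and equality holds.

For the finite domain spline, (2.2), (2.3) and (5.1) give

$$\lambda^{-1}\sup_{f\in\mathcal F}\|f-\tilde S_\lambda f\|_n^2=\max_i\frac{\lambda\tilde\mu_i}{(1+\lambda\tilde\mu_i)^2}\to\frac14.$$

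The analogue of (2.5) holds with $K=1$. So in either norm the maximum risk of $\tilde\sigma_\lambda$, divided by $\lambda_*$, tends to $y/4+v^2WIy^{-a}$.

It remains to take the infimum over $\lambda$. The variances (5.4) decrease with $\lambda$, and the bias in $\|\cdot\|_n$ increases with $\lambda$. Moreover, (2.5) is uniform in $\lambda$. Given nearly optimal parameters $y_n\lambda_*$, pass to a subsequence with $y_n\to y\in[0,\infty]$. Bound the bias from below using a fixed smaller multiple of $\lambda_*$, and the variance using a fixed larger multiple. If $0<y<\infty$, this shows that the lower bound (6.2) still holds. If $y=0$ or $y=\infty$, it shows that the normalized risk tends to infinity. The same argument applies to $\tilde\sigma_\lambda$. Formula (6.1) completes the proof. ∎

*Proof of Theorem 1.3.* Fix $0<\gamma<\gamma_m$, $y>0$ and $0<\delta<1$, and put $\mu=y/\lambda_*$. Take $f$ from Theorem 4.2(ii), and write $\theta_i=\langle f,\phi_i\rangle_n$. Let $N$ and $N'$ be the numbers of eigenvalues at most $\mu$ and at most $\delta\mu$, respectively.

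In the sum

$$\|f-\sigma^w\|_n^2=\sum_i\big((1-w_i)\theta_i-w_i\xi_i\big)^2$$

discard the terms with $i\le N'$. Since $w$ is monotone, what remains is at least

$$w_N^2\sum_{N'<i\le N}\xi_i^2+(1-w_N)^2\frac\gamma\mu-2\Big|\sum_{i>N'}w_i(1-w_i)\theta_i\xi_i\Big|.\tag{6.3}$$

We first bound the last term uniformly in $w$. The sequence $w_i(1-w_i)$ is unimodal with values in $[0,1/4]$. By summation by parts, the last sum is bounded in absolute value by

$$\Xi=\max_k\Big|\sum_{N'<i\le k}\theta_i\xi_i\Big|.$$

The Rademacher–Menshov inequality for orthogonal random variables [9, Chap. IV], together with (2.3), gives

$$E\,\Xi^2\le(2+\log_2n)^2\,\frac{v^2}n\sum_{i>N'}\theta_i^2\le(2+\log_2n)^2\,\frac{v^2K}{n\delta\mu}.$$

Since $n\lambda_*$ is a positive power of $n$, it follows that $E\,\Xi=o(\lambda_*)$.

The first sum in (6.3) equals $n^{-1}|P\varepsilon|^2$, where $P$ is an orthogonal projection in $\mathbb R^n$ of rank $p=N-N'\to\infty$. We claim that $|P\varepsilon|^2/p\to v^2$ in probability. For bounded errors this holds because the variance of $|P\varepsilon|^2$ is $O(p)$. In general, split each error into a bounded centered part and a centered part $\varepsilon_i'$ of arbitrarily small variance, and use $E|P\varepsilon'|^2=p\operatorname{Var}\varepsilon_1'$. By (5.1) we conclude that

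$$\lambda_*^{-1}\sum_{N'<i\le N}\xi_i^2\to(1-\delta^a)v^2Wy^a\quad\text{in probability}.$$

For $A,B>0$ and real $t$ we have $t^2A+(1-t)^2B\ge(A^{-1}+B^{-1})^{-1}$. Apply this to (6.3) and use Fatou's lemma. Letting $\delta\to0$ and $\gamma\to\gamma_m$, we get

$$\liminf\lambda_*^{-1}\sup_{f\in\mathcal F}E\Big[\inf_w\|f-\sigma^w\|_n^2\Big]\ge\Big(\frac y{\gamma_m}+\frac{y^{-a}}{v^2W}\Big)^{-1}.$$

By (6.1), the best choice of $y$ gives $c_a^{-1}(\gamma_m^av^2W)^{1/(1+a)}$. Divide by the asymptotic value of $\tilde R_n/\lambda_*$ and use $I\le1$. ∎

Since $\tilde R_n$ is asymptotic to a multiple of $n^{-1/(1+a)}$, these results can be read in terms of sample size. Put

$$\Theta=(4\gamma_m)^{d/2m}.$$

We close with this form of the results.

**Corollary 6.1.** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, let $m>d/2$, and assume (1.3). To match the maximum risk over $\mathcal F$ of the best finite domain spline, the thin plate spline needs asymptotically at least $\Theta$ times as many observations. The factor is exactly $\Theta$ if $\partial\Omega$ is of class $C^m$. Moreover,*

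$$\max\Big\{\Big(\frac4e\Big)^{d/4},\ \frac{2^{d/2}}d\Big\}\le\Theta\le2^{d/2},\qquad\lim_{m\to\infty}\Theta=2^{d/2}.\tag{6.4}$$

*For the loss $\|\cdot\|_n^2$, any rule that selects a monotone filter $w$ from the data needs a factor of at least $c_a^{-2(1+a)}\Theta$. This number is at least $\Theta/16$, and it also tends to $2^{d/2}$ as $m\to\infty$.*

*Proof.* The statements on sample size follow by raising (1.6) and (1.7) to the power $1+a$. By (1.4),

$$2^{d/2}(em/2)^{-d/2m}\le\Theta\le2^{d/2},$$

which gives the upper bound and the limit. The function $(ex/2)^{1/x}$ decreases for $x\ge2$. Hence $(em/2)^{d/2m}\le e^{d/4}$, which is at most $d$ for $d=2,3$. For $d\ge4$, the inequality $m>d/2$ gives $(em/2)^{d/2m}\le ed/4\le d$. ∎
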